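# A Short Regret Analysis for Online-Offline Co-Branding Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the co-branding model of Dai, Sun, Zuo, Liu and Lui (KDD 2025), a parent brand repeatedly divides a budget among $U$ sub-brands, each with at most $N$ spending levels, to win partnerships with $V$ target brands. Their main theorem is a regret bound with leading term $O(V\sqrt{(NU+1)T\log T})$. We give a short direct proof whose only external input is the empirical Bernstein inequality. For each target, we charge estimation error only to the invitations up to the first acceptance. One Cauchy–Schwarz step over the whole horizon then gives the bound, with no reward gaps, smoothness conditions or regret allocation functions. The proof attains the stated leading term, whereas the original derivation has an extra factor $\sqrt{\log((U+1)V)}$. The printed result needs two qualifications, concerning its feedback and its lower-order term, and we prove that both are necessary.

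**Keywords:** co-branding, combinatorial bandits, variance-aware confidence bounds, budget allocation

## 1 Introduction

A company planning a co-branding season must fund its sub-brands before it knows which partners will accept or what they will be worth. Dai et al. [4] model this as a combinatorial bandit on a bipartite graph. Their algorithm CBOL learns the graph through Bernstein-type upper confidence bounds (UCBs) and passes them to a greedy optimizer, GPE. Up to $U$ sub-brands may approach one target in a season, yet the stated regret per target has the order of an ordinary bandit with $NU+1$ arms. *Is there a direct reason why the simultaneous invitations cost nothing extra?*

The existing answer is long. The proof in [4] imports a regret decomposition from Liu et al. [10], which rests on a variance-modulated smoothness condition inspired by Merlis and Mannor [12]. It bounds the two resulting parts with piecewise regret allocation functions, obtains a gap-dependent bound, and then tunes a gap threshold. This route leaves a logarithm of the number of simultaneously played arms under the square root. That factor persists in the refined analysis of [11].

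**Online Phase.** Fix a target and read its invitations in a fixed order, stopping at the first acceptance. The error in the target's reward is at most the expected total error of the arms read. At most one invitation read is accepted, so their success probabilities sum to at most one in expectation. Since a Bernstein width scales with the square root of the mean, these two facts suffice.

The ingredients have precedents. The stopping rule and its product identity come from cascading bandits [8, 17]. Replacing probabilities by observation indicators is the triggering probability equivalence of [11]. Zhong et al. [16] sum widths over examined items and apply Cauchy–Schwarz to the unweighted counts, which costs the square root of the list length. Closest in spirit, Vial et al. [14] observe that small variances offset long cascades. Their proof for unstructured rewards compares suboptimal with optimal items through a gap threshold. We instead weight each arm's count by its mean and bound the total, much as total variance is used in reinforcement learning [3]. This requires no comparison between items, so it works with budgets and an approximate optimizer.

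**Offline Phase.** The regret is measured against a $1-1/e$ fraction of the optimum, so a complete proof needs the guarantee of GPE. We include it by adapting the two-guess argument of Feldman, Nutov and Shoham [5] to spending levels. We claim no new idea in this part.

This paper makes the following contributions.

- **Direct Regret Proof:** We prove the regret bound with explicit constants, for unknown market gains and arbitrary historical initialization.
- **Precise Statement:** We identify the feedback that the algorithm of [4] requires, and give a one-line variant that needs less. We also show that the lower-order term printed in [4] cannot hold uniformly in the size of the graph.

## 2 Model and Problem Formulation

### 2.1 Bipartite Graph and Budgets

Let $\mathcal G=(\mathcal U,\mathcal V,\mathcal E)$ have sub-brands $\mathcal U=\{1,\dots,U\}$ and $V=|\mathcal V|$ targets. Sub-brand $u$ has a set $\mathcal N_u\subseteq\mathbb N_0$ of at most $N$ spending levels, all within its budget cap. An *allocation* is a vector $\boldsymbol b$ with $b_u\in\mathcal N_u\cup\{0\}$. It is *feasible* if $|\boldsymbol b|:=\sum_u b_u\le B$.

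At level $s\in\mathcal N_u$, sub-brand $u$ invites each neighbor $v$, which accepts with probability $\mu_{u,v,s}$. This probability is non-decreasing in $s$. When no invitation is sent, we set $\mu_{u,v,s}$ and all its estimates to zero. A target that accepts at least one invitation yields a market gain in $[0,1]$ with mean $g_v$.

Outcomes are i.i.d. across seasons. For each target, its responses to different sub-brands and its gain are mutually independent. The expected reward is therefore

$$
r(\boldsymbol b)=\sum_{v\in\mathcal V}r_v(\boldsymbol b),\qquad r_v(\boldsymbol b)=g_v\Big(1-\prod_{u}(1-\mu_{u,v,b_u})\Big). \tag{1}
$$

### 2.2 Feedback and Regret

The set $\mathcal A_v$ of *base arms* of target $v$ consists of:

- the invitation arms $(u,v,s)$ with $(u,v)\in\mathcal E$ and $s\in\mathcal N_u$;
- one gain arm, with mean $g_v$.

We write $\mu_a$ for the mean of any arm $a$. Note that $|\mathcal A_v|\le m:=NU+1$.

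In season $t$ the learner chooses a feasible $\boldsymbol b_t$. It observes the response to every invitation and the gain of every target that accepts. With $\boldsymbol b^*$ an optimal feasible allocation and $\alpha=1-1/e$, the regret is

$$
Reg(T)=\alpha T\,r(\boldsymbol b^*)-\mathbb E\sum_{t=1}^T r(\boldsymbol b_t).
$$

## 3 Algorithmic Design

The algorithms are those of [4], apart from the additional rule (Min) below.

### 3.1 Online Learning with CBOL

**Confidence Bounds.** Each arm $a$ keeps a list of values in $[0,1]$. The first entry is its historical average, counted as one pull as in [4, Remark 1]. We allow this entry to be arbitrary. Each online observation is appended to the list.

At the start of season $t$, let $n_{t,a}$, $\hat\mu_{t,a}$ and $\hat\sigma^2_{t,a}$ be the length, mean and variance (normalized by the length) of the list. Set

$$
\rho_{t,a}=\sqrt{\frac{6\hat\sigma^2_{t,a}\ln t}{n_{t,a}}}+\frac{9\ln t}{n_{t,a}},\qquad
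\tilde\mu_{t,a}=\min\{1,\hat\mu_{t,a}+\rho_{t,a}\}.
$$

The truncation at 1 is not written in [4]. It is the usual convention [10] and keeps the arguments of (1) in $[0,1]$.

**Monotone UCBs.** Gain arms use $\bar\mu_{t,a}=\tilde\mu_{t,a}$. The UCBs of invitation arms are made non-decreasing in the level by one of two rules, in which $j$ ranges over $\mathcal N_u$.

- **(Max)** Set $\bar\mu_{t,(u,v,s)}=\max_{j\le s}\tilde\mu_{t,(u,v,j)}$. This is the rule of [4]. With it, we assume that playing level $s$ also reveals the outcomes at all lower levels, as happens in the earlier setting of [9].
- **(Min)** Set $\bar\mu_{t,(u,v,s)}=\min_{j\ge s}\tilde\mu_{t,(u,v,j)}$. This needs only the feedback of Section 2.2. Monotonicity is also used to tighten UCBs in [15].

Let $\bar r_t=\sum_v\bar r_{t,v}$ be (1) evaluated at the parameters $\bar\mu_{t,a}$. CBOL plays $\boldsymbol b_t=\mathrm{GPE}(\bar r_t)$.

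### 3.2 Offline Planning with GPE

An *upgrade* raises one coordinate $b_u$ to a higher level $s\in\mathcal N_u$, at cost $s-b_u$. Given an objective $f$, GPE takes as a *seed* every feasible allocation with at most $K$ nonzero coordinates. From each seed, it repeatedly applies the affordable upgrade with the largest gain in $f$ per unit cost, until no upgrade is affordable. It returns the best of these completions. Ties are broken arbitrarily. The choice in [4] is $K=3$, and we allow any $K\ge2$.

## 4 Theoretical Analysis

We state the results here. Both theorems are proved in Appendix A.

### 4.1 Diminishing Returns Property

Let $\boldsymbol\chi_u$ be the $u$-th unit vector and $\vee$ the coordinate-wise maximum.

**Lemma 1 (Diminishing Returns).** *Let $f$ have the form (1), with parameters in $[0,1]$ that are non-decreasing in the level. For $s\in\mathcal N_u$, the gain $f(\boldsymbol x\vee s\boldsymbol\chi_u)-f(\boldsymbol x)$ is non-negative and non-increasing in the allocation $\boldsymbol x$.*

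*Proof.* The gain equals $\sum_v g_v(\mu_{u,v,s}-\mu_{u,v,x_u})^+\prod_{i\ne u}(1-\mu_{i,v,x_i})$. Every factor is non-negative and non-increasing in $\boldsymbol x$. ∎

### 4.2 Online Learning

**Theorem 1 (Regret Bound).** *Under either rule, for every instance, every historical initialization and every $T\ge3$, CBOL satisfies*

$$
Reg(T)\le 29\,V\sqrt{(NU+1)\,T\ln T}+113\,V(NU+1)\ln^2T .
$$

*In particular, $Reg(T)\le142\,V\sqrt{(NU+1)T\ln T}$ once $T\ge(NU+1)\ln^3T$.*

**Remark 1.** Theorem 1 of [4] states the bound

$$
O\big(V\sqrt{(NU+1)T\log T}+\log(UVT+VT)\log T\big). \tag{2}
$$

Our theorem gives (2) with an absolute constant whenever $T\ge m\ln^3T$, and hence for every instance as $T\to\infty$. The trivial bound $Reg(T)\le VT$ gives (2) when $T\le m\ln T$.

Between these ranges, the factor $Vm$ in our second term matters. This factor also arises in [4], where the chosen gap threshold contributes $Vm\log(UV+V)\log T$, but it is missing from the final expression there. The next result, proved in Appendix B, shows that (2) can fail in this window. It also shows that the feedback assumption in (Max) is needed.

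**Proposition 1 (Limits of the Printed Statement).**

*(a) If the maximum rule is used with feedback only at the played level, then $Reg(T)\ge\alpha T-1$ on an instance with $U=V=N=2$.*

*(b) Under either rule, there are instances and horizons along which the ratio of $Reg(T)$ to the expression in (2) tends to infinity.*

### 4.3 Offline Optimization

**Theorem 2 (Approximation).** *For $K\ge2$ and $f$ as in Lemma 1, GPE returns a feasible allocation of value at least $1-1/e$ times the optimum.*

**Remark 2.** Partial enumeration goes back to [6, 13] and was applied to budget allocation in [1]. For set functions, the sufficiency of two guesses is due to [5, 7]. The regret proof uses nothing about GPE except Theorem 2, so it applies to any $\alpha$-approximate optimizer.

## 5 Conclusion

The co-branding regret bound follows from charging each target's error to the arms read up to its first acceptance. These arms have expected total mean at most two per season, however many invitations are sent. Summing over time before applying Cauchy–Schwarz turns this fact directly into the regret bound and avoids the extra logarithm of the gap-based route.

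## Appendix A. Proof Appendix

Fix $T\ge3$ and put $L=\ln T\ge1$. Write $\mathbb E_t$ for expectation given the history before season $t$ and the choice $\boldsymbol b_t$.

### A.1 Confidence Bounds

We use one external result.

**Empirical Bernstein inequality** [2, Theorem 1]. *Let $Z_1,\dots,Z_k\in[0,1]$ be i.i.d. with mean $\mu$, and let $Q_k=\min_c\sum_{i\le k}(Z_i-c)^2$. For every $x>0$, with probability at least $1-3e^{-x}$,*

$$
\Big|\sum_{i\le k}(Z_i-\mu)\Big|\le\sqrt{2xQ_k}+3x. \tag{3}
$$

**Lemma 2 (Confidence Width).** *For each $t\le T$ and each target $v$, with probability at least $1-5m/t^2$, every $a\in\mathcal A_v$ satisfies*

$$
0\le\bar\mu_{t,a}-\mu_a\le w_a(n_{t,a}),\qquad\text{where } w_a(n)=10\sqrt{\frac{\mu_aL}{n}}+\frac{48L}{n}. \tag{4}
$$

*Proof.* The claim is vacuous for $t=1$, so let $t\ge2$. Fix an arm and drop the subscripts. Given the past, whether the arm is observed is independent of its current outcome. Its observations therefore form an initial segment of an i.i.d. sequence.

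Apply (3) with $x=3\ln t-\frac13$ for every $k<t$, the case $k=0$ being trivial. The total failure probability is at most $3e^{1/3}/t^2\le5/t^2$. Suppose no failure occurs, and take $k=n-1$. The historical entry adds at most 1 to the left side of (3), and $Q_k\le n\hat\sigma^2$. Hence

$$
n|\hat\mu-\mu|\le\sqrt{2xn\hat\sigma^2}+3x+1\le n\rho .
$$

The entries lie in $[0,1]$, so $\hat\sigma^2\le\hat\mu\le\mu+\rho$. With $z=L/n$,

$$
\rho\le\sqrt{6\mu z}+\sqrt{6\rho z}+9z\le\sqrt{6\mu z}+\rho/2+12z .
$$

Thus $0\le\tilde\mu-\mu\le2\rho\le w(n)$. A union bound over $\mathcal A_v$ gives (4) with $\tilde\mu$ in place of $\bar\mu$.

Both rules preserve these inequalities. Index the arms of one edge by level.

- Under (Min), $\bar\mu_s\le\tilde\mu_s$, and $\tilde\mu_j\ge\mu_j\ge\mu_s$ for all $j\ge s$.
- Under (Max), $\bar\mu_s\ge\tilde\mu_s$. For $j\le s$ we have $\mu_j\le\mu_s$ and $n_j\ge n_s$, so $\tilde\mu_j\le\mu_j+w_j(n_j)\le\mu_s+w_s(n_s)$. ∎

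### A.2 Proof of Theorem 1

Theorem 2 gives $\bar r_t(\boldsymbol b_t)\ge\alpha\bar r_t(\boldsymbol b^*)$. Hence $Reg(T)\le\sum_v\mathbb E\sum_tD_{t,v}$, where

$$
D_{t,v}=\alpha\big[r_v(\boldsymbol b^*)-\bar r_{t,v}(\boldsymbol b^*)\big]+\big[\bar r_{t,v}(\boldsymbol b_t)-r_v(\boldsymbol b_t)\big]\le2 .
$$

Fix a target $v$. By Lemma 2, the seasons in which (4) fails contribute at most $\sum_t10m/t^2\le17m$ in expectation.

**Marking.** In season $t$, go through the invitations to $v$ in increasing order of $u$. Mark their arms up to and including the first acceptance, or all of them if none is accepted. If one is accepted, mark the gain arm too. Let $\mathcal M_t$ be the set of marked arms. Every marked arm is observed.

Put $p_u=\mu_{u,v,b_{t,u}}$. Given the past, the invitation of $u$, if sent, is marked with probability $q_u=\prod_{i<u}(1-p_i)$. The gain arm is marked with probability $P=1-\prod_u(1-p_u)=\sum_uq_up_u$. Therefore

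$$
\mathbb E_t\sum_{a\in\mathcal M_t}\mu_a=P+Pg_v\le2. \tag{5}
$$

**Charging.** Suppose (4) holds in season $t$, an event determined by the past. Then the first bracket of $D_{t,v}$ is non-positive. Let $\bar p_u,\bar P,\bar g$ be the UCB counterparts of $p_u,P,g_v$. Replacing the factors of the product one at a time gives

$$
\bar P-P=\sum_uq_u(\bar p_u-p_u)\prod_{i>u}(1-\bar p_i).
$$

Consequently,

$$
\begin{aligned}
D_{t,v}&\le\bar g(\bar P-P)+P(\bar g-g_v)\\
&\le\sum_uq_u(\bar p_u-p_u)+P(\bar g-g_v)
\;\le\;\mathbb E_t\sum_{a\in\mathcal M_t}w_a(n_{t,a}).
\end{aligned}\tag{6}
$$

**Summing.** Let $C_a\le T$ be the number of seasons in which $a$ is marked. At the start of the $k$-th such season, its list has length at least $k$. Since $w_a$ is decreasing,

$$
\sum_{t:\,a\in\mathcal M_t}w_a(n_{t,a})\le\sum_{k=1}^{C_a}w_a(k)\le20\sqrt{L\mu_aC_a}+48L(1+L).
$$

By Cauchy–Schwarz and (5),

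$$
\mathbb E\sum_{a\in\mathcal A_v}\sqrt{\mu_aC_a}\le\Big(m\,\mathbb E\sum_{a\in\mathcal A_v}\mu_aC_a\Big)^{1/2}\le\sqrt{2mT}.
$$

Combining these bounds with (6) gives

$$
\mathbb E\sum_tD_{t,v}\le20\sqrt{2mTL}+48mL(1+L)+17m\le29\sqrt{mTL}+113mL^2 .
$$

Summing over the $V$ targets proves the first claim. The second follows because $mL^2\le\sqrt{mTL}$ when $T\ge mL^3$. ∎

### A.3 Proof of Theorem 2

We follow [5]. Let $\boldsymbol b^*$ be a feasible maximizer of $f$. If it has at most two nonzero coordinates, it is a seed and we are done.

Otherwise, build a seed $\boldsymbol z$ from $\boldsymbol 0$ by copying two nonzero coordinates of $\boldsymbol b^*$, each time choosing the one with the largest gain. Let $o$ be the remaining coordinate with the largest $b^*_o$, and put $\boldsymbol y=\boldsymbol b^*-b^*_o\boldsymbol\chi_o$. By Lemma 1, the gain from restoring coordinate $o$ to $\boldsymbol y$ is at most each of the two chosen gains. Hence

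$$
f(\boldsymbol b^*)-f(\boldsymbol y)\le f(\boldsymbol z)/2. \tag{7}
$$

We claim that the completion $\boldsymbol x$ of $\boldsymbol z$ satisfies

$$
f(\boldsymbol y)-f(\boldsymbol x)\le e^{-1}\big(f(\boldsymbol y)-f(\boldsymbol z)\big). \tag{8}
$$

We may assume $f(\boldsymbol x)<f(\boldsymbol y)$, so that $R=|\boldsymbol y|-|\boldsymbol z|>0$. Consider an allocation $\boldsymbol b\ge\boldsymbol z$ reached by the greedy procedure with $|\boldsymbol b|\le|\boldsymbol y|$. At least $b^*_o$ of the budget remains, so every upgrade from $b_u$ to $y_u>b_u$ is affordable. The costs of these upgrades sum to at most $R$. By Lemma 1, their gains sum to at least $f(\boldsymbol y)-f(\boldsymbol b)>0$.

The next greedy step, of cost $c$ say, therefore multiplies $f(\boldsymbol y)-f(\boldsymbol b)$ by at most $1-c/R\le e^{-c/R}$. Such steps continue until their total cost exceeds $R$, which proves (8).

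Finally, (8) and (7) give

$$
f(\boldsymbol x)\ge\alpha f(\boldsymbol y)+e^{-1}f(\boldsymbol z)\ge\alpha f(\boldsymbol b^*)+\big(e^{-1}-\alpha/2\big)f(\boldsymbol z)\ge\alpha f(\boldsymbol b^*),
$$

where the last step uses $e<3$. ∎

## Appendix B. Proof of Proposition 1

The theorems do not depend on this appendix. In both examples all gains equal 1, all responses are deterministic, and each historical entry equals the true mean. An arm of mean 1 then has $\tilde\mu=1$, and an arm of mean 0 has $\tilde\mu=\min\{1,9\ln t/n\}$.

### B.1 Feedback Under the Maximum Rule

Take $B=2$ and two targets. Sub-brand 1 has levels $\{1,2\}$, is adjacent to both targets, and is always refused. Sub-brand 2 has the single level 2, is adjacent to one target, and is always accepted.

Every greedy completion is $(2,0)$ or $(0,2)$, so level 1 is never observed. For $t\ge2$ its UCBs equal 1, and the maximum rule passes them on to level 2. Thus $\bar r_t(2,0)=2>1=\bar r_t(0,2)$. CBOL earns nothing after the first season, while the optimum earns 1 per season. This proves (a). ∎

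### B.2 The Lower-Order Term

Let $J$ be a large integer, $M=2^J$ and $B=3M$. The targets form two groups, $\mathcal W$ of size $6J$ and $\mathcal W'$ of size $J$. Each sub-brand has a single level, its *cost*, so the two rules coincide. The sub-brands are:

- $M$ *decoys* of cost 1, adjacent to all of $\mathcal W$ and always refused;
- for $j=1,\dots,J$, an *anchor* $j$ of cost $B-2^j$, adjacent to $J+1-j$ targets of $\mathcal W'$ and always accepted;
- one *star* of cost $B$, adjacent to $4J$ targets of $\mathcal W$ and always accepted.

Every completion is either the star, with reward $4J$, or one anchor $j$ with $2^j$ decoys, with reward at most $J$. Put

$$
t_0=\lceil e^{J/9}\rceil,\qquad T=\Big\lfloor \frac{MJ^2}{16\ln(6J)}\Big\rfloor .
$$

We show that the star is not played in any season $t_0\le t\le T$. In these seasons $9\ln t\ge J$.

Let $\nu_t$ be the average list length of the decoys. Let $\pi_j$ be the minimum of $\prod(1-\bar\mu)$ over sets of $2^j$ decoys in season $t$. At least $M/2$ decoys have list length at most $2\nu_t$, so

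$$
\pi_j\le\exp\big(-2^jJ/(2\nu_t)\big)\qquad\text{for } j<J. \tag{9}
$$

The largest optimistic value of an allocation containing anchor $j$ is $F_j=6J(1-\pi_j)+J+1-j$. The greedy completion of that anchor alone attains it.

If GPE selects anchor $j\ge2$, then $F_j\ge F_{j-1}$, which forces $6J\pi_{j-1}\ge1$. By (9), this implies $2^j\le4\nu_t\ln(6J)/J$. In every other case at most two decoys are played. Hence

$$
\nu_{t+1}+J\le(\nu_t+J)\Big(1+\frac{4\ln(6J)}{JM}\Big).
$$

Since $\nu_{t_0}\le t_0$, for large $J$ we obtain $\nu_t\le(t_0+J)e^{J/4}\le M$ throughout $t_0\le t\le T$. Then (9) gives $\pi_{J-1}\le e^{-J/4}$, so $F_{J-1}>4J$ and the star is not selected.

Each of these seasons adds at least $(4\alpha-1)J\ge J$ to the regret, and each earlier season adds at least $-2J$. So $Reg(T)\ge JT/2=VT/14$ for large $J$.

On the other hand, $NU+1=M+J+2$ and $\ln T=\Theta(J)$. The expression in (2) is therefore $O\big(VT\sqrt{\ln J/J}+J^2\big)=o(VT)$. This proves (b). ∎

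## References

[1] N. Alon, I. Gamzu, M. Tennenholtz. Optimizing budget allocation among channels and influencers. WWW, 2012.

[2] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410(19), 2009.

[3] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[4] X. Dai, X. Sun, J. Zuo, X. Liu, J. C. S. Lui. A unified online-offline framework for co-branding campaign recommendations. KDD, 2025. arXiv:2505.22254.

[5] M. Feldman, Z. Nutov, E. Shoham. Practical budgeted submodular maximization. arXiv:2007.04937, 2020.

[6] S. Khuller, A. Moss, J. Naor. The budgeted maximum coverage problem. *Information Processing Letters* 70(1), 1999.

[7] A. Kulik, R. Schwartz, H. Shachnai. A refined analysis of submodular greedy. arXiv:2102.12879, 2021.

[8] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015. arXiv:1502.02763.

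[9] X. Liu, J. Zuo, X. Chen, W. Chen, J. C. S. Lui. Multi-layered network exploration via random walks: From offline optimization to online learning. ICML, 2021. arXiv:2106.05065.

[10] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022. arXiv:2208.14837.

[11] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023. arXiv:2303.17110.

[12] N. Merlis, S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT, 2019. arXiv:1905.03125.

[13] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1), 2004.

[14] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022. arXiv:2203.12577.

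[15] L. Xu, E. Bondi, F. Fang, A. Perrault, K. Wang, M. Tambe. Dual-mandate patrols: Multi-armed bandits for green security. AAAI, 2021.

[16] Z. Zhong, W. C. Cheung, V. Y. F. Tan. Thompson sampling algorithms for cascading bandits. arXiv:1810.01187, 2018.

[17] S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen, B. Kveton. Cascading bandits for large-scale recommendation problems. UAI, 2016. arXiv:1603.05359.
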